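\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\tr}{tr}

\title{SQUID: Square-Root Updates for Online Bandit Learning\\ with Misspecified Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recommendation problem of Barsky and Crammer, in which a learner shows two of $K$ items and observes a noisy preference between them. The rewards are adversarial, and are approximated by a $D$-dimensional linear model with cumulative error $Q_T$ over $T$ rounds. Their algorithm has regret $\tO(D\sqrt T+\sqrt{DTQ_T})$ and must be told the errors. We give a polynomial-time second-order algorithm with no parameters and regret $\tO(D\sqrt T+\sqrt D\,Q_T)$. For large item sets, both terms are optimal up to logarithmic factors. A layered version has the same rate when both items are charged, and also in ordinary linear contextual bandits. This improves the best known corruption term there from $DQ_T$ to $\sqrt D\,Q_T$ without knowing $Q_T$, and answers a question of Liu, Tajdini, Wagenmaker and Wei. For sequences fixed in advance, we obtain $\tO(\sqrt{DT\log K}+\sqrt D\,Q_T)$.
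\end{abstract}

\section{Introduction}
Suppose a news site has room for two headlines, and learns from the one that each reader prefers. A linear model of the readers' interest may be accurate on most days, slightly wrong on some, and useless on the day of an unexpected event. The site is not told which days are which. How much should these errors cost it?

Barsky and Crammer~\cite{BC} formalized this kind of problem, and measured the quality of a linear model by the sum $Q_T$ of its largest errors in each round. Their main theorem bounds the regret of their algorithm CNQR-GNC by $\tO(D\sqrt T+\sqrt{DTQ_T})$.\footnote{The theorem is printed with $DK$ in place of $D$; we compare with the more favorable reading. Throughout, $\tO$ hides powers of $\log(DT/\delta)$, where $\delta$ is the failure probability, and treats the norm of the comparator as a constant.} The confidence widths of that algorithm depend on the errors themselves. Later work on corrupted bandits made the second term linear in $Q_T$. For adversarial item sets, its best known coefficient is $D$ when $Q_T$ is given~\cite{He,DHG}, and $D^4$, by an inefficient algorithm, when it is not~\cite{WDZ}. The known lower bound on this coefficient is about $\sqrt D$. Liu et al.~\cite{Liu} attained it for one fixed item set, and left the case of adaptively chosen sets open.

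We close this gap with SQUID, an algorithm whose regret is $\tO(\sqrt{\min\{K,D\}DT}+\sqrt D\,Q_T)$ against an adaptive adversary (Theorem~\ref{thm:main}). It needs no knowledge of $Q_T$, of $T$, or of the norm of the comparator. A standard second-order algorithm adds the covariance of its query to its matrix. SQUID adds the \emph{square root} of this covariance, taken in the current geometry, and draws the query so that this square root has a large trace. Theorem~\ref{thm:lower} gives lower bounds that match for large $K$.

The regret of~\cite{BC} counts only the better of the two items, so exploring with the other is free. Our rate does not depend on this feature. We also obtain it when the worse item is counted, and when a single item is shown and its noisy reward is observed (Theorem~\ref{thm:both}). The latter is the setting of the question in~\cite{Liu}. Finally, if the sequence is fixed in advance, we replace $D\sqrt T$ by $\sqrt{DT\log K}$ (Theorem~\ref{thm:obl}).

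\section{Problem Setting}
There are $T\ge2$ rounds and $K\ge2$ items per round, indexed by $\cK=\{1,\dots,K\}$. We write $k=\min\{K-1,D\}$. At the start of round $t$ an adversary fixes features $\Phi_{t,m}\in\R^D$ with $\|\Phi_{t,m}\|\le1$ and rewards $r(t,m)\in[-1,1]$. The adversary is \emph{adaptive}: it may use everything that happened in earlier rounds, but not the learner's random draws in the current one. We call it \emph{oblivious} if all features and rewards are fixed before the first round.

The learner sees the features, shows items $m_t$ and $n_t$, and observes $y_t\in\{\pm1\}$ with conditional mean
\[
\tfrac12\big(r(t,m_t)-r(t,n_t)\big).
\]
As in~\cite{BC}, it may show only one item. We express this by $n_t=m_t$ and $y_t=0$. The regret of~\cite{BC}, and its stricter counterpart, are
\[
R_T=\sum_{t=1}^T\Big(\max_m r(t,m)-\max_{m\in\{m_t,n_t\}}r(t,m)\Big),\qquad
\bar R_T=\sum_{t=1}^T\Big(\max_m r(t,m)-\min_{m\in\{m_t,n_t\}}r(t,m)\Big).
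\]
Thus $R_T\le\bar R_T\le2T$. For a comparator $u\in\R^D$ let
\[
\Delta_{t,m}=u^\top\Phi_{t,m},\qquad q_t=\max_m|r(t,m)-\Delta_{t,m}|,\qquad Q_T=\sum_{t=1}^Tq_t .
\]
Our upper bounds hold for all comparators at once, so $u$ may be chosen in hindsight. For $M\succeq0$ we write $\|x\|_M^2=x^\top Mx$, and $M^\dagger$ for the pseudo-inverse.

\section{Related Work}
Table~\ref{tab} in the supplementary material lists the closest bounds side by side.

Relative feedback was first studied without context~\cite{Yue}, and Ailon et al.~\cite{AKJ} related it to ordinary bandit feedback by comparing against a reference item. Contextual versions were analyzed by Saha~\cite{Saha}, Bengs et al.~\cite{BSH}, and Saha and Krishnamurthy~\cite{SK}. Their $\sqrt T$ bounds assume that the model is exact.

Most work on inexact linear models uses single-item feedback. Lattimore et al.~\cite{LSW} showed that a uniform error $\varepsilon$ costs about $\varepsilon\sqrt D\,T$. Takemura et al.~\cite{Tak} and Foster et al.~\cite{FGMZ} reached this rate for changing item sets and unknown $\varepsilon$. The error term of~\cite{FGMZ} is $(DT\sum_tq_t^2)^{1/2}$. It is never smaller than $\sqrt D\,Q_T$, and it equals $\sqrt{DTQ_T}$ when every $q_t$ is $0$ or $1$.

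In the corruption literature, $Q_T$ is the weak corruption $C_\infty$. For unknown $Q_T$, Wei et al.~\cite{WDZ} obtained $\tO(D^{4.5}\sqrt T+D^4Q_T)$, and Hanna et al.~\cite{HYF} obtained $\tO(D\sqrt T+D^{3/2}Q_T)$ for i.i.d.\ item sets. For a known budget $C$, He et al.~\cite{He} obtained $\tO(D\sqrt T+DC)$, and Di et al.~\cite{DHG} extended this to flipped preferences. These two papers also allow corruption after the learner's draw. In that model the factor $D$ is necessary, and we make no claim about it. Liu et al.~\cite{Liu} separated the two models by proving $\tO(D\sqrt T+\sqrt D\,Q_T)$ for a fixed item set, and showed that this rate requires randomization. Di and Gu~\cite{DG} recently answered a different question from~\cite{Liu}, also for a fixed set.

Two results are sharper than ours in one term when $K$ is moderate. For exact models, single-item feedback and adaptive sets, Jin~\cite{Jin} obtained $\tO(K^{1/4}\sqrt{DT})$ for $K\le D$, and an improvement on $D\sqrt T$ for subexponential $K$. Also, EXP4~\cite{EXP4} run on a cover of the comparators gives $\tO(\sqrt{KDT})+2Q_T$, in time exponential in $D$.

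We build on several earlier ideas. Our update is a matrix-valued form of the scalar uncertainty weights of He et al.~\cite{He}. Our design combines two of Kiefer's criteria~\cite{Kiefer}, and is computed by Wynn's iteration~\cite{Wynn}. Rarely sampled layers that restrict the choices of frequently sampled ones are due to Lykouris et al.~\cite{LMP}, and the use of layers to obtain independence is due to Auer~\cite{Auer}. The lower bounds adapt standard hypercube and needle constructions~\cite{LS,LSW} to pairs.

\section{Online Bandit Learning with Square-Root Updates}
The algorithm keeps a positive definite matrix $A_t$ and a vector $b_t$, and predicts with $w_t=A_t^{-1}b_t$. Its first item is greedy. Its second is drawn from a distribution $p_t$, which we call the design. A design determines the centered features and their covariance,
\begin{equation}\label{eq:cov}
\phi_{t,m}=\Phi_{t,m}-\sum_np_t(n)\Phi_{t,n},\qquad \Sigma_t=\sum_mp_t(m)\phi_{t,m}\phi_{t,m}^\top,
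\end{equation}
as well as their versions in the current geometry,
\begin{equation}\label{eq:white}
\psi_{t,m}=A_{t-1}^{-1/2}\phi_{t,m},\qquad S_t=A_{t-1}^{-1/2}\Sigma_tA_{t-1}^{-1/2}.
\end{equation}
Let $N_t=S_t^{1/2}$. We require that every $\psi_{t,m}$ lie in the range of $S_t$ and satisfy
\begin{equation}\label{eq:design}
\|\psi_{t,m}\|_{S_t^\dagger}^2\le4k,\qquad \|\psi_{t,m}\|_{N_t^\dagger}^2\le8\tr N_t .
\end{equation}
Algorithm~\ref{alg:main} gives the whole procedure. Its name stands for SQuare-root Updates with Informative Designs.

\begin{algorithm}[ht]
\caption{SQUID}\label{alg:main}
\begin{algorithmic}[1]
\STATE $A_0=I$, $b_0=0$
\FOR{$t=1,2,\dots$}
\STATE Compute the scores $\hat\Delta_{t,m}=\Phi_{t,m}^\top A_{t-1}^{-1}b_{t-1}$ and a design $p_t$ satisfying \eqref{eq:design}
\STATE Show $m_t\in\arg\max_m\hat\Delta_{t,m}$ and $n_t\sim p_t$, and observe $y_t$
\STATE $\xi_t=-2y_tN_t^\dagger\psi_{t,n_t}$
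\STATE $b_t=b_{t-1}+A_{t-1}^{1/2}\xi_t$
\STATE $A_t=A_{t-1}^{1/2}(I+N_t)A_{t-1}^{1/2}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The reason for the square root is that $N_t^\dagger\psi_{t,n_t}$ has covariance at most $I$. An error of size $q_t$ in the rewards therefore moves the mean of $\xi_t$ by at most $q_t$, whatever the dimension. The second condition in \eqref{eq:design} ensures that this cautious update still makes enough progress on every item.

\paragraph{Computing the Design:} Start from the uniform distribution. While some item violates \eqref{eq:design}, move a small fraction of the mass to it. Lemma~\ref{lem:design} specifies this procedure and shows that it stops within $50k\ln K$ steps.

\paragraph{Time and Space:} After a change of basis, each of these steps takes $O(Kk^2)$ operations. A round takes $O(D^3+KD^2+Kk^3\log K)$ operations, counting an eigendecomposition as cubic. The state has size $O(D^2)$. No projection step is needed.

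\section{Regret Analysis for SQUID}
Let $x_t=A_t^{1/2}(w_t-u)$. The design (Lemma~\ref{lem:design}) bounds the regret of round $t$ by $2q_t$ plus a multiple of $\sqrt{\tr N_t}\,\|x_{t-1}\|_{N_t}$. A determinant argument (Lemma~\ref{lem:pot}) shows that the traces sum to at most
\[
B=2D\log_2(1+T).
\]
We then split each update into signal, bias and noise (Lemma~\ref{lem:step}), and show that $\sum_t\|x_{t-1}\|_{N_t}^2$ is of order $\|u\|^2+Q_T^2+kT$ (Lemma~\ref{lem:energy}). The Cauchy--Schwarz inequality then gives our main result, which is proved in App.~\ref{app:lemmas} and App.~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1/2]$. Against any adaptive adversary, with probability at least $1-\delta$, SQUID satisfies, for every $u\in\R^D$,
\[
R_T\le2Q_T+8\sqrt B\Big(\|u\|+Q_T+2\sqrt{kT}+24\sqrt{T\ln(2/\delta)}\Big).
\]
\end{theorem}

The algorithm depends on neither $T$ nor $\delta$, so replacing $\delta$ by $\delta/(T(T+1))$ makes the bound hold for all horizons together. Compared with~\cite{BC}, the term due to the approximation error shrinks by a factor of order $\sqrt{T/Q_T}$. In particular, the rate $\tO(D\sqrt T)$ now holds up to $Q_T=\sqrt{DT}$. The bound of~\cite{BC} gives this rate up to $Q_T=D$, and a bound of the form $D\sqrt T+DQ_T$ gives it up to $Q_T=\sqrt T$.

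The next theorem, proved in App.~\ref{app:lower}, shows that both terms are needed.

\begin{theorem}\label{thm:lower}
For every algorithm there are oblivious instances, with unit-norm features and a comparator $\|u\|\le1$, as follows.
\begin{enumerate}
\item[(a)] If $d=\min\{D,\lfloor\log_2K\rfloor\}\ge8$ and $T\ge D^2$, there is one with $Q_T=0$ and $\E R_T\ge\sqrt{dDT}/57$.
\item[(b)] If $K\ge4T$ and $Q\ge0$, there is one with $Q_T\le Q$ and
$\E R_T\ge\frac12\min\big\{T,\big\lfloor Q\sqrt{D/(4\ln(4T))}\big\rfloor\big\}$.
\end{enumerate}
\end{theorem}

\section{Paying for Exploration}\label{sec:both}
A poor second item may annoy the user, and some systems have no second slot at all. We therefore consider $\bar R_T$, and also \emph{single-item feedback}. Here the learner shows only $n_t$, observes $Y_t\in[-2,2]$ with conditional mean $r(t,n_t)$, and has regret $\sum_t(\max_mr(t,m)-r(t,n_t))$.

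Our algorithm for both cases, SQUID-L, passes the items through $O(\log T)$ copies of SQUID. Each copy either explores or discards the items that it considers poor. Earlier copies explore less often and use larger margins. The algorithm is given $T$ and $\delta\in(0,1/2]$, but nothing about $Q_T$. It is described and analyzed in App.~\ref{app:both}.

\begin{theorem}\label{thm:both}
SQUID-L runs in polynomial time. Against any adaptive adversary, with probability at least $1-\delta$, it satisfies, for every $u\in\R^D$,
\[
\bar R_T=O\Big(\sqrt B\,\big(\|u\|+Q_T+\sqrt{T(k+\log(T/\delta))}\,\log T\big)\Big).
\]
The same bound holds for its regret under single-item feedback.
\end{theorem}

Measuring regret by the linear rewards $\Delta_{t,m}$, as in~\cite{Liu}, changes it by at most $2Q_T$. Since $k\le D$, the bound also extends to infinite item sets by passing to a $1/T$-net, at a cost in running time. After rescaling rewards by a constant, Theorem~\ref{thm:both} thus gives $\tO(D\sqrt T+\sqrt D\,C_\infty)$ for corrupted linear contextual bandits with adaptive action sets. This matches the lower bound recorded in~\cite{Liu} up to logarithmic factors.

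Against an oblivious adversary the first term can be reduced. In App.~\ref{app:obl} we split each feature vector into $O(\log 2k)$ pieces, and predict each piece with a differently damped copy of SQUID.

\begin{theorem}\label{thm:obl}
There is a polynomial-time algorithm, given only $T$ and $\delta$, such that against any oblivious adversary, with probability at least $1-\delta$, for every $u$ with $\|u\|\le1$,
\[
\bar R_T=O\Big(\sqrt{B\log^3(2k)}\,\big(Q_T+\sqrt{T\log(KT/\delta)}\,\log T\big)\Big).
\]
The same bound holds for its regret under single-item feedback.
\end{theorem}

Suppose that $D\ge8$, $T\ge D^2$, $K\ge4T$, and $Q_T\le Q$ for some $\|u\|\le1$. By Theorems~\ref{thm:lower}--\ref{thm:obl}, the minimax values of both $\E R_T$ and $\E\bar R_T$ against oblivious adversaries are
\[
\tilde\Theta\Big(\min\Big\{T,\ \sqrt{DT\min\{D,\log K\}}+\sqrt D\,Q\Big\}\Big).
\]
The same holds against adaptive adversaries if, in addition, $K\ge2^D$ or $Q\ge\sqrt{DT}$.

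\section{Conclusions and Future Work}
With many items, each unit of approximation error costs about $\sqrt D$ units of regret, however the error is spread over time. An efficient algorithm attains this cost without knowing the error, under relative or single-item feedback.

Some questions remain. We have not determined the minimax regret for small $K$. For adaptive sets of moderate size, it would be interesting to combine our error term with the rates of~\cite{Jin}. Our estimator uses the linearity of the preference probability in the reward difference, so a logistic model would need a further idea. We have also not tested the algorithms empirically.

\appendix
\section{Supplementary Material}

\subsection{Lemmas}\label{app:lemmas}
We state the lemmas for a \emph{learner} with three parameters: a sampling rate $\pi\in(0,1]$, an initial scale $\rho\ge1$, and a damping $\gamma\ge0$. Algorithm~\ref{alg:main} is the case $\pi=\rho=1$, $\gamma=0$. Positive damping is used only in App.~\ref{app:obl}.

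Let $f_\gamma(\sigma)=\sqrt{\sigma+\gamma^2}-\gamma$. This function is increasing and concave, with $0\le f_\gamma(\sigma)\le\sqrt\sigma$. The learner starts from $A_0=\rho I$ and $b_0=0$. In round $t$ it receives a nonempty subset of the items and chooses a design on it. With the notation \eqref{eq:cov}--\eqref{eq:white}, it sets
\[
N_t=f_\gamma(S_t),\qquad W_t=N_tS_t^\dagger .
\]
It then tosses a coin $o_t\in\{0,1\}$ with mean $\pi$. If $o_t=1$, it draws $n_t\sim p_t$ and observes $Y_t\in[-2,2]$. The conditional mean of $Y_t$ is $r(t,n_t)$ minus an offset that is fixed before the toss. For relative feedback, $Y_t=-2y_t$ and the offset is $r(t,m_t)$. For single-item feedback the offset is zero. Whatever the outcome of the toss, the learner updates
\begin{equation}\label{eq:update}
\xi_t=\frac{o_t}{\pi}Y_tW_t\psi_{t,n_t},\qquad b_t=b_{t-1}+A_{t-1}^{1/2}\xi_t,\qquad A_t=A_{t-1}^{1/2}(I+N_t)A_{t-1}^{1/2},
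\end{equation}
where $\xi_t=0$ if $o_t=0$. If the learner is not called in round $t$, we put $N_t=0$ and $\xi_t=0$. We write $\E_t$ for expectation given everything that precedes the toss.

We use two facts repeatedly. First, if $z=\Sigma v$ and $S=A^{-1/2}\Sigma A^{-1/2}$, then $A^{-1/2}z=SA^{1/2}v$. Hence
\begin{equation}\label{eq:inv}
\|A^{-1/2}z\|_{S^\dagger}=\|z\|_{\Sigma^\dagger}\qquad\text{for all $z$ in the range of $\Sigma$}.
\end{equation}
The second is Freedman's inequality~\cite{Freedman}. If martingale differences are bounded by $c$ in absolute value, and their conditional variances sum to at most $v$, then with probability at least $1-e^{-\ell}$ all their partial sums are at most $\sqrt{2v\ell}+c\ell$.

The first lemma provides one design for several learners at once. For a single learner with $\gamma=0$ it gives \eqref{eq:design}.

\begin{lemma}\label{lem:design}
Take at most $K$ feature vectors, and finitely many pairs $(A^{(i)},\gamma_i)$ with $A^{(i)}\succ0$ and $\gamma_i\ge0$. In at most $50k\ln K$ steps one can find a design such that every $\phi_m$ lies in the range of $\Sigma$ and
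\[
\|\phi_m\|^2_{\Sigma^\dagger}\le4k,\qquad
\sum_i\psi_m^{(i)\top}\big(S^{(i)}+\gamma_i^2I\big)^{-1/2}\psi^{(i)}_m\le8\tau,
\qquad\text{where }\tau=\sum_i\tr f_{\gamma_i}(S^{(i)}).
\]
Here $\psi^{(i)}_m$ and $S^{(i)}$ are given by \eqref{eq:white} with the matrix $A^{(i)}$, and inverses are taken on the range of $S^{(i)}$.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the span of the differences of the features, and let $\kappa\le k$ be its dimension. The case $\kappa=0$ is trivial. Otherwise, view $\tau$ as a function of $\Sigma$ and define
\[
\Psi(\Sigma)=\tfrac1\kappa\ln\det(\Sigma|_{\mathcal V})+\ln\tau(\Sigma).
\]
Both terms are nondecreasing in $\Sigma$. Since $f_\gamma$ is concave and vanishes at zero,
\begin{equation}\label{eq:scale}
\Psi(c\Sigma)\le\Psi(\Sigma)+2\ln c\qquad\text{for }c\ge1 .
\end{equation}
Start from the uniform design, whose covariance $\Sigma^0$ has range $\mathcal V$. The covariance of any design is at most its second moment about the uniform mean, which is at most $K\Sigma^0$. So $\Psi$ can increase by at most $2\ln K$ in total.

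Let $\eta=1/(20\kappa)$ and $h_m=\|\phi_m\|^2_{\Sigma^\dagger}$. While some item $m$ has $h_m>4\kappa$ or violates the second inequality, multiply all probabilities by $1-\eta$ and add $\eta$ to that of $m$. The new covariance is $(1-\eta)(\Sigma+\eta\phi_m\phi_m^\top)$, and its range is still $\mathcal V$. By \eqref{eq:scale}, the factor $1-\eta$ lowers $\Psi$ by at most $-2\ln(1-\eta)\le2.2\eta$. We claim that the rank-one term raises $\Psi$ by at least $3\eta$.

If $h_m>4\kappa$, the first term of $\Psi$ grows by $\kappa^{-1}\ln(1+\eta h_m)\ge\kappa^{-1}\ln1.2\ge3\eta$. Otherwise $\Sigma+s\phi_m\phi_m^\top\preceq1.2\,\Sigma$ for $0\le s\le\eta$, and the second inequality is violated. The map $M\mapsto M^{-1/2}$ reverses the order of positive definite matrices, so
\[
\tau(\Sigma+\eta\phi_m\phi_m^\top)-\tau(\Sigma)
=\frac12\int_0^\eta\sum_i\psi_m^{(i)\top}\big(S^{(i)}+s\psi_m^{(i)}\psi_m^{(i)\top}+\gamma_i^2I\big)^{-1/2}\psi_m^{(i)}\,ds
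\ge\frac{8\eta\,\tau(\Sigma)}{2\sqrt{1.2}} .
\]
The second term of $\Psi$ then grows by at least $\ln(1+3.6\eta)\ge3\eta$.

Each step therefore gains at least $0.8\eta$, and there are at most $50\kappa\ln K$ steps.
\end{proof}

From now on, all designs come from Lemma~\ref{lem:design}.

\begin{lemma}\label{lem:pot}
We always have $0\preceq N_t\preceq I$ and $\sum_{t\le T}\tr N_t\le B$.
\end{lemma}
\begin{proof}
Since $\tr\Sigma_t\le1$ and $A_{t-1}\succeq I$, we have $N_t^2\preceq S_t\preceq I$. By Cauchy--Schwarz for the trace,
\[
\tr A_t-\tr A_{t-1}=\tr\big(A_{t-1}^{1/2}N_tA_{t-1}^{1/2}\big)
\le\sqrt{\tr A_{t-1}\cdot\tr\big(A_{t-1}^{1/2}N_t^2A_{t-1}^{1/2}\big)}
\le\sqrt{\tr A_{t-1}\cdot\tr\Sigma_t}.
\]
Thus $\sqrt{\tr A_t}\le\sqrt{\tr A_{t-1}}+\frac12$, and $\tr A_T\le\rho D(1+T)^2$. The inequality of arithmetic and geometric means gives $\det A_T\le(1+T)^{2D}\det A_0$. Finally, $s\le\log_2(1+s)$ on $[0,1]$, so
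\[
\sum_t\tr N_t\le\sum_t\log_2\det(I+N_t)=\log_2\frac{\det A_T}{\det A_0}\le B.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
Let $\zeta_t=\xi_t-\E_t\xi_t$. For every $u$ we have $\xi_t=N_tA_{t-1}^{1/2}u+c_t+\zeta_t$ with $\|c_t\|\le q_t$. Moreover,
\[
\E_t\zeta_t\zeta_t^\top\preceq\frac4\pi W_tS_tW_t\preceq\frac4\pi I,\qquad
\E_t\|\zeta_t\|^2\le\frac{4k}\pi,\qquad
\|\zeta_t\|\le\frac3\pi\max_m\|W_t\psi_{t,m}\|\le\frac{6\sqrt k}\pi .
\]
\end{lemma}
\begin{proof}
We drop the time index. The matrix $WSW=N^2S^\dagger$ is at most $I$ and has rank at most $k$. Since $\psi_n$ has mean zero under $p$, the offset cancels, and
\begin{equation}\label{eq:mean}
\E_t\xi=\sum_np(n)\,r(t,n)\,W\psi_n .
\end{equation}
The linear part of the reward contributes $\sum_np(n)W\psi_n\phi_n^\top u=WSA^{1/2}u=NA^{1/2}u$. The remainder is $c=\sum_np(n)(r(t,n)-\Delta_{t,n})W\psi_n$. For a unit vector $v$, Cauchy--Schwarz gives $v^\top c\le q_t\|v\|_{WSW}\le q_t$.

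Next, $\E_t\zeta\zeta^\top\preceq\E_t\xi\xi^\top\preceq\frac4\pi WSW$, and taking traces bounds $\E_t\|\zeta\|^2$. Finally, $\|\xi\|\le\frac2\pi\max_m\|W\psi_m\|$, and \eqref{eq:mean} gives $\|\E_t\xi\|\le\max_m\|W\psi_m\|$. Since $W^2\preceq S^\dagger$, Lemma~\ref{lem:design} and \eqref{eq:inv} give $\|W\psi_m\|^2\le4k$.
\end{proof}

By \eqref{eq:update} and Lemma~\ref{lem:step}, the vector $b_t-A_tu$ changes in round $t$ by $A_{t-1}^{1/2}(c_t+\zeta_t)$. Hence $x_t=A_t^{1/2}(w_t-u)$ equals $x_t'+x_t''$, where
\begin{equation}\label{eq:split}
x'_t=A_t^{-1/2}\Big(-\rho u+\sum_{s\le t}A_{s-1}^{1/2}c_s\Big),\qquad
x''_t=A_t^{-1/2}\sum_{s\le t}A_{s-1}^{1/2}\zeta_s .
\end{equation}
The noise part $x''_t$ does not depend on $u$.

\begin{lemma}\label{lem:energy}
(a) We always have $\sum_{t\le T}\|x'_{t-1}\|_{N_t}^2\le2(\sqrt\rho\,\|u\|+Q_T)^2$ for every $u$.

(b) Let $\ell\ge1$ satisfy $k\ell\le\pi T$, and let $\beta=2\sqrt{kT/\pi}+24\sqrt{T\ell/\pi}$. With probability at least $1-2e^{-\ell}$, we have $\sum_{t\le T}\|x''_{t-1}\|_{N_t}^2\le2\beta^2$.
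\end{lemma}
\begin{proof}
Let $(z_t,g_t)$ stand for either $(x_t',c_t)$ or $(x''_t,\zeta_t)$. By \eqref{eq:split}, $A_t^{1/2}z_t=A_{t-1}^{1/2}(z_{t-1}+g_t)$. The update of $A_t$ then gives
\[
\|z_t\|^2=(z_{t-1}+g_t)^\top(I+N_t)^{-1}(z_{t-1}+g_t).
\]
Define $V_t=\|z_t\|^2+\frac12\sum_{s\le t}\|z_{s-1}\|^2_{N_s}$ and $h_t=(I+N_t)^{-1}z_{t-1}$. Since $0\preceq N_t\preceq I$, we have $(I+N_t)^{-1}\preceq I-\frac12N_t$. Therefore
\begin{equation}\label{eq:V}
V_t\le V_{t-1}+2h_t^\top g_t+\|g_t\|^2,\qquad \|h_t\|^2\le V_{t-1}.
\end{equation}

(a) Inequality \eqref{eq:V} gives $\sqrt{V_t}\le\sqrt{V_{t-1}}+q_t$, and $\sqrt{V_0}=\sqrt\rho\,\|u\|$. The sum in question is at most $2V_T$.

(b) Now $V_0=0$. Let $M=6\sqrt k/\pi$, so that $\|\zeta_t\|\le M$ and $M\sqrt\ell\le M\ell\le6\sqrt{T\ell/\pi}$. Let $\tilde h_t=h_t$ if $\|h_t\|\le\beta$, and $\tilde h_t=0$ otherwise. The martingale differences $2\tilde h_t^\top\zeta_t$ are bounded by $2\beta M$ and have conditional variance at most $16\beta^2/\pi$. The differences $\|\zeta_t\|^2-\E_t\|\zeta_t\|^2$ are bounded by $M^2$ and have conditional variance at most $4kM^2/\pi$. By Freedman's inequality, with probability at least $1-2e^{-\ell}$, for all $t\le T$,
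\begin{align*}
\sum_{s\le t}2\tilde h_s^\top\zeta_s&\le\beta\big(\sqrt{32T\ell/\pi}+2M\ell\big)\le18\beta\sqrt{T\ell/\pi},\\
\sum_{s\le t}\|\zeta_s\|^2&\le\big(2\sqrt{kT/\pi}+M\sqrt\ell\big)^2\le\beta\big(2\sqrt{kT/\pi}+6\sqrt{T\ell/\pi}\big).
\end{align*}
The right-hand sides add up to $\beta^2$. On this event, suppose that $V_s\le\beta^2$ for all $s<t$. Then $\tilde h_s=h_s$ for all $s\le t$, and summing \eqref{eq:V} gives $V_t\le\beta^2$. By induction, $V_T\le\beta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Given scores $\hat\Delta_{t,m}$ on a set of items, define their error by
\begin{equation}\label{eq:err}
\epsilon_t=\max_{m,n}\big|(\hat\Delta_{t,m}-\hat\Delta_{t,n})-(\Delta_{t,m}-\Delta_{t,n})\big| ,
\end{equation}
where $m$ and $n$ range over that set.

\begin{proof}
Consider a learner with $\rho=1$, $\gamma=0$ and any rate $\pi$, with scores $w_{t-1}^\top\Phi_{t,m}$. Write $\tau_t=\tr N_t$. Each $\psi_{t,m}$ lies in the range of $N_t$, so Cauchy--Schwarz and \eqref{eq:design} give
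\[
\epsilon_t=\max_{m,n}|x_{t-1}^\top(\psi_{t,m}-\psi_{t,n})|\le2\sqrt{8\tau_t}\,\|x_{t-1}\|_{N_t}.
\]
Suppose that $\ell\ge1$ and $k\ell\le\pi T$. By Lemma~\ref{lem:energy} and the triangle inequality, with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:key}
\sum_{t\le T}\frac{\epsilon_t^2}{\tau_t}\le64\,(\|u\|+Q_T+\beta)^2\qquad\text{for every }u,
\end{equation}
with the convention $0/0=0$.

Now take $\pi=1$ and $\ell=\ln(2/\delta)$. If $k\ell>T$, the claimed bound exceeds $2T$ because $B\ge k$, and there is nothing to prove. Otherwise, since $m_t$ has the highest score,
\[
\max_mr(t,m)-r(t,m_t)\le2q_t+\max_m\Delta_{t,m}-\Delta_{t,m_t}\le2q_t+\epsilon_t .
\]
By Cauchy--Schwarz, Lemma~\ref{lem:pot} and \eqref{eq:key}, we have $\sum_t\epsilon_t\le8\sqrt B(\|u\|+Q_T+\beta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
In both parts we draw the instance at random and bound the average regret.

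(a) Let $g=\lfloor D/d\rfloor$, $T_0=\lfloor T/g\rfloor$ and $\alpha^2=d/(200T_0)$. Note that $gd\ge D/2$ and $gT_0\ge T/2$. Take $g$ disjoint blocks of $d$ coordinates. On these coordinates the entries of $u$ are independent and uniform in $\{\pm\alpha\}$, and the other entries are zero. Then $\|u\|^2=(gd)^2/(200gT_0)\le1/100$. The rewards are exactly linear. Each block is used for $T_0$ rounds, in which the items are the vectors $z/\sqrt d$, $z\in\{\pm1\}^d$, placed in that block and repeated as needed. In any remaining rounds all items are identical.

Fix a block, let $\chi\in\{\pm1\}^d$ be the signs of $u$ on it, and condition on all other signs. Let $\mathcal H$ be the full transcript. Flipping $\chi_i$ changes the mean of $y_t$ by at most $2\alpha/\sqrt d$, and only in the rounds of this block. The KL divergence between signs with means $\mu,\mu'\in[-0.1,0.1]$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. By the chain rule, the two laws of $\mathcal H$ have divergence at most $5T_0\alpha^2/d=1/40$. Since the $\chi_i$ are independent, the mutual information satisfies
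\[
\mathrm I(\chi;\mathcal H)\le\sum_i\mathrm I(\chi_i;\mathcal H\mid\chi_{-i})\le d/40 .
\]

Let $z,z'$ be the sign vectors shown in some round of this block, and let $Z=\max\{\chi^\top z,\chi^\top z'\}$. Under the product of the laws of $\chi$ and $\mathcal H$, we have $\E e^{sZ}\le2e^{s^2d/2}$ for $s>0$. The Donsker--Varadhan inequality then gives $s\,\E Z\le d/40+\ln2+s^2d/2$ under the true law. Optimizing $s$ and using $d\ge8$ yields
\[
\E Z\le\sqrt{2d(d/40+\ln2)}\le d/2 .
\]
The regret of the round is $\alpha(d-Z)/\sqrt d$. Summing over rounds and blocks,
\[
\E R_T\ge\frac{gT_0\alpha\sqrt d}2=\frac{\sqrt{d\cdot gd\cdot gT_0}}{2\sqrt{200}}\ge\frac{\sqrt{dDT}}{57}.
\]

(b) Let $\varepsilon=\sqrt{4\ln(4T)/D}$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm D^{-1/2}\}^D$ have inner product above $\varepsilon$ in absolute value with probability at most $2(4T)^{-2}$. A union bound gives unit vectors $v_1,\dots,v_{4T}$ with $|v_i^\top v_j|\le\varepsilon$ for $i\ne j$. Divide the items into $4T$ nonempty classes, and give class $i$ the feature $v_i$.

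Draw $i^\star$ uniformly, and set $u=v_{i^\star}$ and $T_0=\min\{T,\lfloor Q/\varepsilon\rfloor\}$. In the first $T_0$ rounds, class $i^\star$ has reward $1$ and all others have reward $0$. Later rewards are exactly linear. Then $Q_T\le\varepsilon T_0\le Q$.

Until class $i^\star$ is shown, the run can be coupled with one in which all rewards are zero. That run is independent of $i^\star$, and shows at most $2T$ classes. So with probability at least $1/2$ the class $i^\star$ is not shown in the first $T_0$ rounds, and then $R_T\ge T_0$.
\end{proof}

\subsection{Paying for Exploration}\label{app:both}
Algorithm~\ref{alg:layers} has parameters $\Gamma\ge k$ and $\nu\ge\ell\ge1$. We assume that $T\ge4\Gamma\nu$. Otherwise the bounds that we derive from it are at least a constant times $T$, and any play satisfies them. Set
\[
J=\Big\lfloor\log_2\sqrt{T/(\Gamma\nu)}\Big\rfloor\ge1,\qquad \pi_j=2^{-j},\qquad\lambda_j=2^j\sqrt{\nu T/\Gamma}\qquad(0\le j\le J).
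\]
With $U=\sqrt{\Gamma\nu T}$, these choices give
\begin{equation}\label{eq:params}
k\ell\le U\le\pi_JT\le2U,\qquad \lambda_J\Gamma\ge T/2,\qquad \pi_j\lambda_j\Gamma=\frac{\nu T}{\pi_j\lambda_j}=U .
\end{equation}
Layer $j$ consists of one or more learners of rate $\pi_j$. Given a set of items, it reports scores, a design and a \emph{width} $a_{t,j}\ge0$. Let $\epsilon_{t,j}$ be the error \eqref{eq:err} of its scores on that set. If round $t$ does not reach layer $j$, we put $a_{t,j}=\epsilon_{t,j}=0$.

\begin{algorithm}[ht]
\caption{SQUID-L, round $t$}\label{alg:layers}
\begin{algorithmic}[1]
\STATE $\cK_{t,J}=\cK$
\FOR{$j=J,J-1,\dots,0$}
\STATE Give $\cK_{t,j}$ to layer $j$, and obtain scores $\hat\Delta$, a design $p$ and a width $a_{t,j}$
\STATE Let $\hat m$ maximize $\hat\Delta$ over $\cK_{t,j}$, and toss a coin $o_{t,j}$ with mean $\pi_j$
\IF{$o_{t,j}=1$}
\STATE Show $m_t=\hat m$ and $n_t\sim p$ (only $n_t$ under single-item feedback)
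\STATE Update layer $j$ by \eqref{eq:update}, set $j_t=j$, and end the round
\ELSE
\STATE Update layer $j$ by \eqref{eq:update} with $\xi_t=0$
\STATE $\cK_{t,j-1}=\{m\in\cK_{t,j}:\hat\Delta_m\ge\hat\Delta_{\hat m}-\lambda_ja_{t,j}\}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every round ends with a choice of items, because $\pi_0=1$.

\begin{lemma}\label{lem:layers}
Suppose that $\sum_ta_{t,j}\le\Gamma$ always holds for every layer. Then the following holds with probability at least $1-e^{-\ell}$. For every $u$, $G\ge Q_T$ and $C\ge1$ such that
\begin{equation}\label{eq:hyp}
\sum_t\frac{\epsilon_{t,j}^2}{a_{t,j}}\le C\Big(G^2+\frac{\nu T}{\pi_j}\Big)\qquad\text{for all }j,
\end{equation}
we have $\bar R_T=O\big(C(\sqrt\Gamma\,G+JU)\big)$. The same holds for the regret under single-item feedback.
\end{lemma}
\begin{proof}
We first define the event. Give the toss $o_{t,j}$ the weight $g_{t,j}=\min\{1,\lambda_{j+1}a_{t,j+1}\}$ if $j<J$, and $g_{t,J}=1$. Each weight is known before its toss. For $g\in[0,1]$ and a coin $o$ with mean $\pi$, we have $\E e^{og}\le e^{2\pi g}$. Apply Markov's inequality to the resulting supermartingale over the tosses that take place. With probability at least $1-e^{-\ell}$,
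\begin{equation}\label{eq:coins}
\sum_tg_{t,j_t}\le2\Big(\pi_JT+\sum_{j<J}\pi_j\lambda_{j+1}\Gamma\Big)+\ell=O(JU),
\end{equation}
where the last step uses \eqref{eq:params}.

Now fix $u$, $G$ and $C$. If $G/\sqrt\Gamma>\lambda_J$, then $\sqrt\Gamma\,G\ge T/2$ and the claim is trivial. Otherwise let $i^\star$ be the smallest $i\ge1$ with $\lambda_i\ge G/\sqrt\Gamma$. Then $\lambda_{i^\star}\Gamma\le2U+2\sqrt\Gamma\,G$.

Let $\omega_{t,j}=\epsilon_{t,j}^2/(4\lambda_ja_{t,j})$, so that $\epsilon_{t,j}\le\lambda_ja_{t,j}+\omega_{t,j}$. Let $\mu_{t,j}=\max_{m\in\cK_{t,j}}\Delta_{t,m}$. For $j>j_t$ we claim that
\begin{equation}\label{eq:elim}
\mu_{t,j}-\mu_{t,j-1}\le\omega_{t,j},\qquad
\mu_{t,j}-\Delta_{t,m}\le2\lambda_ja_{t,j}+\omega_{t,j}\quad\text{for }m\in\cK_{t,j-1}.
\end{equation}
The first inequality is trivial if an item attaining $\mu_{t,j}$ is kept. If it is discarded, its score is more than $\lambda_ja_{t,j}$ below that of the kept item $\hat m$, so $\mu_{t,j}-\Delta_{t,\hat m}\le\epsilon_{t,j}-\lambda_ja_{t,j}\le\omega_{t,j}$. For the second, the score of a kept item is within $\lambda_ja_{t,j}$ of the highest, so $\mu_{t,j}-\Delta_{t,m}\le\lambda_ja_{t,j}+\epsilon_{t,j}$.

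The items shown lie in $\cK_{t,i-1}$ whenever $j_t<i\le J$. By telescoping \eqref{eq:elim}, the regret of each of them is at most
\[
2q_t+2\lambda_ia_{t,i}+\sum_{j\ge i}\omega_{t,j}.
\]
It is also at most $2$. Use $i=i^\star$ if $j_t<i^\star$, use $i=j_t+1$ if $i^\star\le j_t<J$, and use the bound $2$ if $j_t=J$. In all three cases the regret of the round is at most
\[
2q_t+2\lambda_{i^\star}a_{t,i^\star}+2g_{t,j_t}+\sum_{j\ge i^\star}\omega_{t,j}.
\]
Summed over $t$, the first two terms are at most $2G+4U+4\sqrt\Gamma\,G$. The third is bounded by \eqref{eq:coins}. By \eqref{eq:hyp} and \eqref{eq:params}, the last sums to at most
\[
\frac C4\sum_{j\ge i^\star}\Big(\frac{G^2}{\lambda_j}+U\Big)\le\frac C4\big(2\sqrt\Gamma\,G+JU\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:both}]
Let each layer be one learner with $\rho=1$ and $\gamma=0$, reporting the scores $w_{t-1}^\top\Phi_{t,m}$ and the width $\tr N_t$. Take $\Gamma=B$, $\ell=\ln(4T/\delta)$ and $\nu=k+\ell$. Lemma~\ref{lem:pot} bounds the sum of the widths. By \eqref{eq:params} we have $k\ell\le\pi_jT$, so \eqref{eq:key} applies to every layer, with $\beta^2=O(\nu T/\pi_j)$. This gives \eqref{eq:hyp} for every $u$, with $G=\|u\|+Q_T$ and an absolute constant $C$. Lemma~\ref{lem:layers} now gives the bound, since $J=O(\log T)$. The total failure probability is at most $(2J+3)e^{-\ell}\le\delta$.
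\end{proof}

\subsection{Oblivious Sequences}\label{app:obl}
For Theorem~\ref{thm:obl} we run Algorithm~\ref{alg:layers} with different layers. Let
\[
L=\max\{1,\lceil\log_2k\rceil\},\qquad\gamma=\frac{(L+1)B}T,\qquad\Gamma=2L^2(L+1)B,\qquad\nu=\ell=\ln\frac{8K^2T^2}\delta .
\]
A layer of rate $\pi$ contains learners $i=0,\dots,L$, with dampings $\gamma_i=2^{-i}\gamma$ and the common scale $\rho=T\ell/\pi$. They share one design from Lemma~\ref{lem:design}, one coin and one observation. Put
\[
\alpha_t=\gamma+\sum_i\tr N_t^{(i)} .
\]
The layer reports the width $L^2\alpha_t$. By Lemma~\ref{lem:pot}, $\sum_t\alpha_t\le2\gamma T$, so the widths sum to at most $\Gamma$.

To define the scores, let $\Pi^{(i)}_t$ be the orthogonal projection onto the eigenvectors of $S^{(i)}_t$ with eigenvalue greater than $(2^{-i}\alpha_t)^2$. Set
\[
\phi_{t,m}^{[i]}=\big(A_{t-1}^{(i)}\big)^{1/2}\Pi_t^{(i)}\psi^{(i)}_{t,m}\quad(0\le i<L),\qquad
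\phi^{[L]}_{t,m}=\phi_{t,m},\qquad
z^{(i)}_{t,m}=\phi^{[i]}_{t,m}-\phi^{[i-1]}_{t,m}\quad(1\le i\le L).
\]
All these vectors lie in the range of $\Sigma_t$. Every eigenvalue $\sigma$ of $S_t^{(0)}$ satisfies $\sqrt\sigma\le f_\gamma(\sigma)+\gamma\le\alpha_t$. Hence $\Pi^{(0)}_t=0$, and the pieces $z^{(i)}_{t,m}$ add up to $\phi_{t,m}$. The layer reports the scores
\[
\hat\Delta_{t,m}=\sum_{i=1}^Lw_{t-1}^{(i)\top}z^{(i)}_{t,m}.
\]

\begin{lemma}\label{lem:pieces}
For $1\le i\le L$, the vector $\tilde z^{(i)}_{t,m}=(A^{(i)}_{t-1})^{-1/2}z^{(i)}_{t,m}$ satisfies
\[
\|\tilde z^{(i)}_{t,m}\|\le9\cdot2^{-i/2}\alpha_t,\qquad
\|\tilde z^{(i)}_{t,m}\|^2_{(N_t^{(i)})^\dagger}\le126\,\alpha_t .
\]
\end{lemma}
\begin{proof}
We use the following theorem of Kubo and Ando~\cite{KA}. If $g:[0,\infty)\to[0,\infty)$ is continuous and operator monotone, and $\Sigma\succeq0$, then $A\mapsto A^{1/2}g(A^{-1/2}\Sigma A^{-1/2})A^{1/2}$ preserves the order of positive definite matrices. The function $1+f_{\gamma_i}$ is operator monotone, and it increases pointwise with $i$. Induction on $t$ therefore gives $A_t^{(i-1)}\preceq A^{(i)}_t$.

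Drop $t$ and $m$, and put $\theta=2^{-i}\alpha\ge\gamma_i$. We have
\[
\frac1\sigma\le\frac{\sqrt2}{\theta\sqrt{\sigma+\gamma_i^2}}\quad\text{if }\sigma>\theta^2,\qquad
1\le\frac{\sqrt2\,\theta}{\sqrt{\sigma+\gamma_i^2}}\quad\text{if }\sigma\le\theta^2 .
\]
Expand $\psi^{(i)}$ in the eigenvectors of $S^{(i)}$. The second inequality of Lemma~\ref{lem:design}, together with $\tau\le\alpha$ and \eqref{eq:inv}, gives for $0\le i<L$
\[
\|\phi^{[i]}\|_{\Sigma^\dagger}^2\le12\cdot2^i,\qquad
\|\phi-\phi^{[i]}\|^2_{(A^{(i)})^{-1}}\le12\cdot2^{-i}\alpha^2 .
\]
Both bounds also hold for $i=L$, since $\|\phi\|^2_{\Sigma^\dagger}\le4k\le4\cdot2^L$. We can write $z^{(i)}$ either as $\phi^{[i]}-\phi^{[i-1]}$ or as $(\phi-\phi^{[i-1]})-(\phi-\phi^{[i]})$. The triangle inequality and $A^{(i-1)}\preceq A^{(i)}$ then give
\[
\|\tilde z^{(i)}\|_{(S^{(i)})^\dagger}\le6\cdot2^{i/2},\qquad\|\tilde z^{(i)}\|\le9\cdot2^{-i/2}\alpha .
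\]
Finally, $1/f_{\gamma_i}(\sigma)=(\sqrt{\sigma+\gamma_i^2}+\gamma_i)/\sigma\le\sigma^{-1/2}+2\gamma_i/\sigma$. Dropping the superscript and using Cauchy--Schwarz,
\[
\|\tilde z\|^2_{N^\dagger}\le\|\tilde z\|\,\|\tilde z\|_{S^\dagger}+2\gamma_i\|\tilde z\|_{S^\dagger}^2\le54\alpha+72\gamma\le126\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obl}]
Generate the coin, the draw and the feedback of each layer in each round from independent random seeds. Fix a layer, of rate $\pi$, and condition on the seeds of all higher layers in all rounds. The adversary is oblivious, and no layer receives anything from a lower one. So the rounds that reach our layer, and the sets it receives, are now deterministic. Designs and matrix updates do not use the layer's own coins or feedback. Hence all its matrices, widths and pieces are deterministic too, while its vectors $\zeta_s^{(i)}$ remain martingale differences.

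Fix $t$, $m$ and $i\ge1$, write $z=z^{(i)}_{t,m}$, and drop the superscript $i$. By \eqref{eq:split},
\[
\tilde z^\top x''_{t-1}=\sum_{s<t}v_s^\top\zeta_s,\qquad v_s=A_{s-1}^{1/2}A_{t-1}^{-1}z .
\]
The vectors $v_s$ are deterministic. They satisfy $\|v_s\|\le\|\tilde z\|$ and
\[
\sum_{s<t}\|v_s\|^2_{N_s}=z^\top A_{t-1}^{-1}(A_{t-1}-A_0)A_{t-1}^{-1}z\le\|\tilde z\|^2 .
\]
Since $f_{\gamma_i}(\sigma)/\sigma\le\min\{1/(2\gamma_i),\sigma^{-1/2}\}$, we have
\[
W_sS_sW_s\preceq\frac{N_s}{2\gamma_i},\qquad W_s^2\preceq\frac{(S_s^\dagger)^{1/2}}{2\gamma_i}.
\]
By the first of these and Lemma~\ref{lem:step}, the conditional variances of the terms $v_s^\top\zeta_s$ sum to at most $2\|\tilde z\|^2/(\pi\gamma_i)$. By the second, together with $\|\psi_{s,n}\|\le2/\sqrt\rho$ and $k\ell\le\pi T$,
\[
\|W_s\psi_{s,n}\|^2\le\frac{\|\psi_{s,n}\|\,\|\psi_{s,n}\|_{S_s^\dagger}}{2\gamma_i}\le\frac2{\gamma_i}\sqrt{\frac k\rho}\le\frac{2\pi}{\gamma_i\ell}.
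\]
Lemma~\ref{lem:step} then gives $\|\zeta_s\|^2\le18/(\pi\gamma_i\ell)$. By Freedman's inequality and Lemma~\ref{lem:pieces}, with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:noise}
|\tilde z^\top x''_{t-1}|\le(2+\sqrt{18})\,\|\tilde z\|\sqrt{\frac\ell{\pi\gamma_i}}\le57\,\alpha_t\sqrt{\frac{\ell}{\pi\gamma}} .
\end{equation}
There are at most $TKL(J+1)\le K^2T^2$ choices of round, item, piece and layer. So \eqref{eq:noise} holds for all of them with probability at least $1-\delta/4$.

On this event, fix any $u$ with $\|u\|\le1$. The pieces add up to $\phi_{t,m}$, so
\[
\hat\Delta_{t,m}-u^\top\phi_{t,m}=\sum_{i=1}^L\tilde z_{t,m}^{(i)\top}\big(x'^{(i)}_{t-1}+x''^{(i)}_{t-1}\big).
\]
The error $\epsilon_t$ is at most twice the largest absolute value of this sum. We bound its $L$ bias terms by Lemma~\ref{lem:pieces} and Cauchy--Schwarz, and its $L$ noise terms by \eqref{eq:noise}. This gives
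\[
\frac{\epsilon_t^2}{L^2\alpha_t}\le\frac8L\sum_{i=1}^L\Big(126\,\|x'^{(i)}_{t-1}\|^2_{N_t^{(i)}}+57^2\,\frac{\alpha_t\ell}{\pi\gamma}\Big).
\]
Sum over the rounds that reach the layer, using Lemma~\ref{lem:energy}(a), $\rho=T\ell/\pi$ and $\sum_t\alpha_t\le2\gamma T$. The total is $O(Q_T^2+T\ell/\pi)$. This is \eqref{eq:hyp} with $G=Q_T$ and an absolute constant $C$. Lemma~\ref{lem:layers}, which fails with probability at most $e^{-\ell}\le\delta/2$, completes the proof.
\end{proof}

\subsection{Additional Related Work}
Table~\ref{tab} collects the bounds discussed above, in our notation.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|c|}\hline
Work & Feedback & Item sets & Regret, up to logarithms & Error level given\\ \hline\hline
Barsky and Crammer~\cite{BC} & relative & arbitrary & $D\sqrt T+\sqrt{DTQ_T}$ & yes\\
Foster et al.~\cite{FGMZ} & single & arbitrary & $D\sqrt T+(DT\sum_tq_t^2)^{1/2}$ & no\\
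Wei et al.~\cite{WDZ} (inefficient) & single & arbitrary & $D^{4.5}\sqrt T+D^4Q_T$ & no\\
Hanna et al.~\cite{HYF} & single & i.i.d. & $D\sqrt T+D^{3/2}Q_T$ & no\\
He et al.~\cite{He} & single & arbitrary & $D\sqrt T+DQ_T$ & yes\\
Di et al.~\cite{DHG} & relative & arbitrary & $D\sqrt T+DC$ & yes\\
Liu et al.~\cite{Liu} & single & fixed & $D\sqrt T+\sqrt D\,Q_T$ & yes$^*$\\ \hline
Theorems~\ref{thm:main} and~\ref{thm:both} & both & arbitrary & $\sqrt{kDT}+\sqrt D\,Q_T$ & no\\
Theorem~\ref{thm:obl} & both & oblivious & $\sqrt{DT\log K}+\sqrt D\,Q_T$ & no\\ \hline
\end{tabular}
\caption{Regret bounds for inexact linear models. Here $C$ counts flipped preferences. $^*$The main results of~\cite{Liu} take the level as an input; the unknown case is discussed in their appendix.}
\label{tab}
\end{table}

\end{document}
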